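# A Short Proof of the Optimality of Cross-Validation in Quantile Regression with Mixed Discrete and Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li and Li (2021) give a uniform expansion of the split-sample cross-validation criterion for local linear quantile regression with mixed covariates, and deduce that the selected bandwidths are asymptotically optimal. We give a short, self-contained proof, after a necessary correction to the discrete part of their bias formula. The setting is theirs: independent observations, a twice continuously differentiable quantile function, regular design and error densities, and a polynomially large grid of shrinking bandwidths. For optimality, the limiting risk must have a unique minimizer which the grid approaches. The proof computes the mean of the criterion from a limit theorem at a single point and controls the fluctuations by Hoeffding's inequality. It uses neither a uniform Bahadur representation nor U-statistics. A Gaussian example shows that both results fail with the uncorrected bias.

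Keywords: Convexity, Cross-validation, Discrete regressors, Poissonization, Quantile regression

JEL Classification: C13, C14

## 1 Introduction

Local linear minimization of the check function is a standard way to estimate a conditional quantile (Fan, Hu and Truong, 1994; Yu and Jones, 1998). Discrete covariates can be smoothed with a second kernel (Li and Racine, 2008). The resulting estimator has several bandwidths and no closed form, which makes data-driven bandwidth selection difficult to analyze.

Li, Li and Li (2021), henceforth LLL, study a rescaled cross-validation (RCV) rule. Their main result, Theorem 2.1, expands the criterion uniformly over a grid of bandwidths, and their Theorem 2.2 deduces asymptotic optimality. Chen *et al* (2019) and Huang and Lin (2021) study cross-validation for related estimators. The proof in LLL is the only one of this expansion that we know. It linearizes the estimator uniformly in the location and the bandwidths, squares the linear term, and bounds the resulting bias, variance and cross-product sums, each of which runs over triples of observations. It rests on five propositions in a supplement. Uniform Bahadur representations are substantial results in themselves (Kong, Linton and Xia, 2010; Guerre and Sabbah, 2012), and citing one would still leave the triple sums.

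In this paper we avoid both steps. The estimator at a point uses only the observations in a small window. When the training sample has a Poisson size, the integrated excess loss is therefore a sum of many small terms which fall into a fixed number of independent families. Such a sum is close to its mean, whether or not the estimator is close to linear. Finding the mean requires only the behavior of the estimator at one point at a time, with no rate for the remainder. One subgradient inequality supplies both this behavior and the tail bound needed for truncation.

The statement in LLL has to be corrected before it can be proved. Their bias formula amounts to linearizing the error distribution across the gap between the quantiles of two discrete cells, but this gap does not shrink. We prove both theorems with the corrected bias, under conditions implied by theirs when their smoothness and rate conditions are read uniformly (see Appendix A). Our remainder has the order stated in their proof. It is negligible relative to the leading term under their assumption of a unique optimum, and we show that it need not be in a degenerate model. References to LLL are to the main text dated February 3, 2020; we have not seen the supplement.

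The individual tools are classical. The convexity method comes from Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993), and we pass to the limit with the monotonicity device of Minty (1962). Poissonization of integrated functionals of kernel estimators appears in Rosenblatt (1975), Horváth (1991) and Giné, Mason and Zaitsev (2003). Lee, Song and Whang (2018) use it for quantile estimators, but rely on a Bahadur-type expansion. Our return to a fixed sample size is a textbook argument (Mitzenmacher and Upfal, 2005, Chapter 5), and conditioning on the training sample is standard for hold-out methods (Blanchard and Massart, 2006). Our contribution is to apply these tools to the nonlinear estimator itself.

## 2 Local linear quantile estimation and bandwidth selection

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)$. Here $X$ takes values in a compact box $\mathcal D_x\subset\mathbb R^p$ and $Z$ in a finite set $\mathcal D_z$ of $q$-vectors. Fix $0<\tau<1$. Write $F(\cdot|x,z)$ for the conditional distribution function of $Y$ and $Q(x,z)$ for its $\tau$-quantile. The error $e=Y-Q(X,Z)$ has conditional distribution function $F_e$ and density $f_e$. The design density is $f_{xz}$, and $f(x,z)=f_e(0|x,z)f_{xz}(x,z)$.

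For $h\in(0,\infty)^p$ and $\lambda\in[0,1]^q$, put
$$
\mathbf K(u)=\prod_{j=1}^pK(u_j),\qquad \Lambda(z',z)=\prod_{k=1}^q\lambda_k^{\mathsf I\{z'_k\ne z_k\}},\qquad \rho(y)=y(\tau-\mathsf I\{y<0\}),
$$
with $0^0=1$. Products and quotients of vectors are taken coordinatewise. The first $m$ observations form the training sample, and $\widehat Q(x,z)$ is the intercept $\alpha$ of a minimizer of
$$
\sum_{i=1}^m\rho\big(Y_i-\alpha-(X_i-x)^\top\beta\big)\,\mathbf K\Big(\frac{X_i-x}{h}\Big)\Lambda(Z_i,z).\tag{2.1}
$$
Ties may be broken by any measurable rule based on the training sample. With a weight $M$ that vanishes near the boundary, define
$$
\mathsf{CV}(h,\lambda)=\frac1{n-m}\sum_{i=m+1}^n\rho\big(Y_i-\widehat Q(X_i,Z_i)\big)M(X_i),\qquad
\mathsf{CV}_*=\frac1{n-m}\sum_{i=m+1}^n\rho(e_i)M(X_i).
$$
If $(\widehat h_m,\widehat\lambda_m)$ minimizes $\mathsf{CV}$ over a deterministic grid $\mathcal H_m$, the RCV bandwidths are
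$$
\widehat h=(m/n)^{1/(4+p)}\,\widehat h_m,\qquad \widehat\lambda=(m/n)^{2/(4+p)}\,\widehat\lambda_m .
$$

The orders of magnitude are expressed through
$$
H=\prod_{j=1}^ph_j,\qquad N=mH,\qquad \chi=\sum_{j=1}^ph_j^2+\sum_{k=1}^q\lambda_k,\qquad r=\Big(\chi^2+\frac1N\Big)^{1/2}.
$$
Let $\mu_2=\int u^2K(u)\,du$, $\nu_0=\int K^2(u)\,du$ and $Q_j''=\partial^2Q/\partial x_j^2$. Let $I_k(z',z)$ be the indicator that $z'$ and $z$ differ in coordinate $k$ and in no other. The leading bias and variance are
$$
b(x,z)=\frac{\mu_2}2\sum_{j=1}^ph_j^2Q_j''(x,z)+\sum_{z'\in\mathcal D_z}\sum_{k=1}^qI_k(z',z)\lambda_k\frac{f_{xz}(x,z')}{f(x,z)}\Big[\tau-F\big(Q(x,z)\,|\,x,z'\big)\Big],\tag{2.2}
$$
$$
\sigma^2(x,z)=\frac{\tau(1-\tau)\nu_0^p}{N f_e(0|x,z)^2f_{xz}(x,z)}.
$$
Set
$$
R(h,\lambda)=\mathsf E\big\{[b^2(X,Z)+\sigma^2(X,Z)]\,M(X)f_e(0|X,Z)\big\}.
$$
With $h=am^{-1/(4+p)}$ and $\lambda=dm^{-2/(4+p)}$, we have $R(h,\lambda)=m^{-4/(4+p)}g(a,d)$ for a function $g$ on $(0,\infty)^p\times[0,\infty)^q$ that is free of $m$.

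**Theorem 2.1.** *Let Assumptions 1–5 in Appendix A hold, and let $m/n\to\varpi\in(0,1)$. Then*
$$
\max_{(h,\lambda)\in\mathcal H_m}\frac{\big|\mathsf{CV}(h,\lambda)-\mathsf{CV}_*-\frac12R(h,\lambda)\big|}{\chi^2+1/(mH)}\xrightarrow{p}0.\tag{2.3}
$$
*If Assumption 6(i) also holds, the denominator may be replaced by $R(h,\lambda)$.*

The proof is in Appendix B.1. The denominator in (2.3) is the one in equations (B.3), (B.8), (B.11) and (B.13) of LLL. Their bias formula has $f_e(0|x,z')[Q(x,z')-Q(x,z)]$ in place of the square bracket in (2.2), and is otherwise the same.

**Theorem 2.2.** *Let Assumptions 1–6 hold, let $m/n\to\varpi\in(0,1)$, and let $(a^0,d^0)$ be the minimizer of $g$. Then*
$$
n^{1/(4+p)}\,\widehat h\xrightarrow{p}a^0\qquad\text{and}\qquad n^{2/(4+p)}\,\widehat\lambda\xrightarrow{p}d^0 .
$$

Appendix B.2 derives this from Theorem 2.1.

## 3 Two examples

These examples explain the form of Theorem 2.1 and play no part in its proof. In both, $\tau=1/2$, $X$ is uniform, $Z$ is Bernoulli with mean $1/3$, $e$ is standard normal, and the three are independent. The weight $M$ is the indicator of the set $\mathcal D_x(\epsilon)$ in Assumption 4. Both models, and the bandwidths considered, satisfy Assumptions 1–5 of LLL when $K$ is, say, the Epanechnikov kernel.

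### 3.1 The correction to the bias is necessary

Let $\mathcal D_x=[0,1]$ and $Y=X^2+Z+e$. With $\kappa=\int_0^1\exp(-t^2/2)\,dt<1$, formula (2.2) gives
$$
b(x,0)=\mu_2h^2+\kappa\lambda/2,\qquad b(x,1)=\mu_2h^2-2\kappa\lambda .
$$
Hence
$$
g(a,d)=\frac{1-2\epsilon}{\sqrt{2\pi}}\left[\frac{25}{27}\mu_2^2a^4+\frac32\Big(\kappa d-\frac29\mu_2a^2\Big)^2+\frac{\pi\nu_0}{a}\right].
$$
The minimizer is unique, $a^0$ does not involve $\kappa$, and $d^0=2\mu_2(a^0)^2/(9\kappa)$. The formula in LLL gives the same expressions with $\kappa$ replaced by $1$. The two versions of $g$ differ at $(a^0,d^0)$ and have different minimizers. By Theorems 2.1 and 2.2, both the expansion and the limit of $n^{2/5}\widehat\lambda$ are therefore incorrect with the original bias.

### 3.2 A relative remainder needs nondegeneracy

Let $p=2$, $\mathcal D_x(\epsilon)=[-1,0]^2$ and $Q(x,z)=\max(x_1,0)^{9/4}$. Take $\lambda=0$ and $h_1=1/\log n$, and choose $h_2$ so that $N=h_1^{-6}$. Then $b$ vanishes on the support of $M$, so $R\asymp h_1^6$. Appendix B.3 shows that, for some $c>0$,
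$$
\mathsf P\big(\mathsf{CV}-\mathsf{CV}_*\geqslant c\,h_1^{11/2}\big)\to1.\tag{3.1}
$$
Thus Assumptions 1–5 alone do not make the remainder $o_P(R)$.

## 4 Conclusion

The expansion of the split-sample criterion follows from a pointwise limit, a tail bound, and the independence of disjoint windows in a Poisson sample. The argument also identifies the correct bias from smoothing over discrete cells. It uses the independence of the training and validation samples, so it does not settle the leave-one-out question raised by LLL.

## Appendix A Assumptions

**Assumption 1.** *$K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.*

**Assumption 2.** *The observations are independent and identically distributed.*

**Assumption 3.** *$F_e(t|x,z)$ is continuous in $(t,x)$, and $F_e(t|x,z)=\tau+f_e(0|x,z)\,t+o(t)$ as $t\to0$, uniformly in $(x,z)$. The function $f_e(0|x,z)$ is continuous in $x$. Both it and $f_{xz}$ lie between two positive constants on $\mathcal D_x\times\mathcal D_z$.*

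**Assumption 4.** *Each $Q(\cdot,z)$ belongs to $C^2(\mathcal D_x)$. The weight $M$ is bounded and measurable. It vanishes outside the box $\mathcal D_x(\epsilon)$ obtained by moving every face of $\mathcal D_x$ inward by a fixed $\epsilon>0$.*

**Assumption 5.** *The size of $\mathcal H_m$ is bounded by a power of $n$, and*
$$
\max_{\mathcal H_m}\Big(\chi+\frac{\log n}{N}+H\log^5n\Big)\to0 .
$$

**Assumption 6.** *(i) $M\geqslant0$, and $g$ has a unique minimizer $(a^0,d^0)$. (ii) Some sequence of points of $\mathcal H_m$ satisfies $(m^{1/(4+p)}h,\,m^{2/(4+p)}\lambda)\to(a^0,d^0)$.*

Assumptions 1–5 follow from the assumptions with the same numbers in LLL. Here we read their smoothness of $f_e$ at zero as uniform in $(x,z)$, and their bandwidth limits as uniform over the grid. Joint continuity of $F_e$ follows from its continuity in each argument and its monotonicity in $t$. Their Assumption 5(ii) gives $\log n/N=o(\chi)$ and $\chi H=o(n^{-1/2})$. Since $H^{2/p}\leqslant\chi$, the latter makes $H$ polynomially small.

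Assumption 6(i) is the uniqueness condition that LLL impose after their (2.10), now applied to the corrected $g$. Assumption 6(ii) is the sense in which they use the denseness of the grid. Like LLL, we do not assume that $f_{xz}$ is continuous or that $e$ has any moments.

## Appendix B Proofs of the main results

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, the grid point, or $(x,z)\in\mathcal D_x(\epsilon)\times\mathcal D_z$. We use the inequality of Hoeffding (1963): if $\xi_1,\dots,\xi_k$ are independent and $|\xi_i|\leqslant B$, then
$$
\mathsf P\Big(\Big|\sum_i(\xi_i-\mathsf E\xi_i)\Big|>t\Big)\leqslant2\exp\{-t^2/(2kB^2)\}.
$$

### B.1 Proof of Theorem 2.1

**Reduction to a Poisson sample.** Give the training sample an independent Poisson size with mean $m$, leaving the validation sample and all normalizations unchanged. Conditioning on the size being $m$ restores the original model, and this event has probability at least $c/\sqrt m$ by Stirling's formula. Since the grid has polynomial size, (2.3) follows from a union bound once we show that, in the Poisson model,
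$$
\max_{\mathcal H_m}\mathsf P\big(|\mathsf{CV}-\mathsf{CV}_*-R/2|>3\eta r^2\big)=O(n^{-A})\quad\text{for all fixed }\eta,A>0.\tag{B.1}
$$

We work in that model from now on. Training observations in disjoint regions are independent. The sum over the training sample of a bounded function $\xi$ of one observation has mean $m\mathsf E\xi$ and variance $m\mathsf E\xi^2$, and its exponential has mean $\exp\{m\mathsf E(\exp\xi-1)\}$.

**The score at one point.** Fix $(x,z)$. For a generic observation, write
$$
u=\frac{X-x}{h},\qquad U=(1,u^\top)^\top,\qquad w=\mathbf K(u)\Lambda(Z,z),
$$
$$
\delta=Q(X,Z)-Q(x,z)-\nabla Q(x,z)^\top(X-x).
$$
Use the parameter $\theta=(\alpha-Q(x,z),\,h(\beta-\nabla Q(x,z)))$, with coordinates numbered $0,\dots,p$. The objective (2.1), divided by $N$, becomes $N^{-1}\sum_iw_i\rho(e_i+\delta_i-U_i^\top\theta)$. This convex function has the subgradient
$$
G(\theta)=\frac1N\sum_iw_iU_i\big(\mathsf I\{e_i\leqslant U_i^\top\theta-\delta_i\}-\tau\big).
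$$
Every minimizer $\widehat\theta$ therefore satisfies
$$
G(\theta)^\top\widehat\theta\leqslant G(\theta)^\top\theta\qquad\text{for all }\theta.\tag{B.2}
$$
The estimation error is $\zeta=\widehat Q(x,z)-Q(x,z)=\widehat\theta_0$.

We need two facts about $G$. First, $w\leqslant C$, $m\mathsf Ew^2\leqslant CN$, and $\|U\|_\infty=1$ when $w\ne0$. The exponential formula and the bound $\exp y-1-y\leqslant y^2$ for $|y|\leqslant1$ give, for every $\theta$ and $k$,
$$
\mathsf E\exp\{s[G_k(\theta)-\mathsf EG_k(\theta)]\}\leqslant\exp(Cs^2/N),\qquad|s|\leqslant cN.\tag{B.3}
$$
By Markov's inequality, $\mathsf P(|G_k(\theta)-\mathsf EG_k(\theta)|>t)\leqslant2\exp(-cNt^2)$ for $0<t\leqslant1$.

Second, a change of variables gives
$$
\mathsf EG(\theta)=\sum_{z'}\Lambda(z',z)\int\mathbf K(u)U\big[F_e(U^\top\theta-\delta\,|\,x+hu,z')-\tau\big]f_{xz}(x+hu,z')\,du.
$$
Let $\|\theta\|+\chi\to0$. The following expansions are uniform in $(x,z)$ and $u\in[-1,1]^p$.

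- If $z'=z$, then $\delta=\frac12(hu)^\top\nabla^2Q(x,z)(hu)+o(\chi)$, and the bracket is $f_e(0|x+hu,z)(U^\top\theta-\delta)+o(\|\theta\|+\chi)$.
- If $z'\ne z$, then $\Lambda(z',z)=\sum_kI_k(z',z)\lambda_k+O(\chi^2)$ and $\delta=Q(x,z')-Q(x,z)+o(1)$. The bracket is $F(Q(x,z)|x,z')-\tau+o(1)$. This is the source of the corrected bias.

Consequently
$$
\mathsf EG(\theta)=S_h\theta-v+o(\|\theta\|+\chi),\tag{B.4}
$$
where $S_h=\int\mathbf K(u)UU^\top f(x+hu,z)\,du$ and
$$
\begin{aligned}
v=\int\mathbf K(u)U\Big\{&\tfrac12(hu)^\top\nabla^2Q(x,z)(hu)\,f(x+hu,z)\\
&+\sum_{z',k}I_k(z',z)\lambda_k\big[\tau-F(Q(x,z)|x,z')\big]f_{xz}(x+hu,z')\Big\}\,du .
\end{aligned}
$$
We have $\|v\|\leqslant C\chi$. The eigenvalues of $S_h$ lie in $[c,C]$, because $\int\mathbf K(u)UU^\top du=\operatorname{diag}(1,\mu_2,\dots,\mu_2)$.

**Lemma B.1.** *There is a constant $t_0>0$ such that $\mathsf P(\|\widehat\theta\|_\infty>t)\leqslant C\exp(-cNt^2)$ whenever $C\chi\leqslant t\leqslant t_0$.*

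*Proof.* Let $\iota_0,\dots,\iota_p$ be the coordinate vectors, and consider the $2(p+1)$ points $\theta=\pm tS_h^{-1}\iota_k$. If $t$ and $\chi/t$ are small enough, (B.4) gives $\|\mathsf EG(\theta)\mp t\iota_k\|_1\leqslant t/4$. So, outside an event of probability $C\exp(-cNt^2)$, we have $\|G(\theta)\mp t\iota_k\|_1\leqslant t/2$ at all these points. Choose $k$ and the sign so that $\pm\widehat\theta_k=\|\widehat\theta\|_\infty$. By (B.2),
$$
\tfrac t2\|\widehat\theta\|_\infty\leqslant G(\theta)^\top\widehat\theta\leqslant G(\theta)^\top\theta\leqslant Ct^2 .
$$
Rescaling $t$ by a constant proves the lemma. ■

Let $T=\min(t_0,r\log n)$, and let $\bar\zeta$ be $\zeta$ clipped to $[-T,T]$. Since $\chi\leqslant r$ and $Nr^2\geqslant1$, Lemma B.1 gives
$$
\mathsf P(|\bar\zeta|>sr)\leqslant C\exp(-cs^2)\quad(s>0),\qquad\mathsf P(\bar\zeta\ne\zeta)\leqslant C\exp(-cNT^2).\tag{B.5}
$$
The expected excess loss from an error $t$ is, as in Knight (1998),
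$$
\phi(t|x,z)=\mathsf E[\rho(e-t)-\rho(e)\,|\,X=x,Z=z]=\int_0^t[F_e(s|x,z)-\tau]\,ds.
$$
By Assumption 3, $0\leqslant\phi(t|x,z)\leqslant Ct^2$ for all $t$, and $\phi(t|x,z)=\frac12f_e(0|x,z)t^2+o(t^2)$ as $t\to0$.

**Lemma B.2.** *Fix $(x,z)$ and a sequence of grid points, with $n\to\infty$, along which*
$$
\sum_{z'}\int_{[-1,1]^p}|f_{xz}(x+hu,z')-f_{xz}(x,z')|\,du\to0.\tag{B.6}
$$
*Then $\mathsf E\phi(\bar\zeta|x,z)=\frac12f_e(0|x,z)[b^2(x,z)+\sigma^2(x,z)]+o(r^2)$.*

*Proof.* We omit the argument $(x,z)$. By (B.6),
$$
S_h\to S=f\cdot\operatorname{diag}(1,\mu_2,\dots,\mu_2),\qquad v_0=fb+o(\chi).
$$
Fix $s\in\mathbb R^{p+1}$. Each coordinate of $G(rs)-G(0)$ has variance at most
$$
mN^{-2}\,\mathsf E\big[w^2\,\mathsf I\{|e+\delta|\leqslant r\|s\|_1\}\big]=o(1/N),
$$
because the event has conditional probability $O(r)$ when $Z=z$, and $\Lambda\leqslant\chi$ otherwise. With (B.4), this gives $G(rs)/r=G(0)/r+Ss+o_P(1)$.

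The pair $(\widehat\theta/r,G(0)/r)$ is tight by Lemma B.1, (B.3) and (B.4). Let $(\vartheta,W)$ be any subsequential limit in distribution. Taking $\theta=rs$ in (B.2) and passing to the limit gives
$$
(W+Ss)^\top(s-\vartheta)\geqslant0\quad\text{almost surely.}
$$
This holds simultaneously for all rational $s$, hence for all $s$. Put $s=\vartheta-\gamma(W+S\vartheta)$, divide by $\gamma>0$, and let $\gamma\downarrow0$ to obtain $W+S\vartheta=0$. Therefore $G(0)+S\widehat\theta=o_P(r)$.

It follows that $\bar\zeta=-G_0(0)/f+o_P(r)$, and so
$$
r^{-2}\phi(\bar\zeta)-\tfrac12f_e(0)\,\{G_0(0)/(rf)\}^2\xrightarrow{p}0 .
$$
The first term is uniformly integrable by (B.5). So is the second, by (B.3) with $s=\pm1/r$ and $|\mathsf EG_0(0)|\leqslant Cr$. Their expectations thus differ by $o(1)$. Finally, $\mathsf EG_0(0)=-fb+o(\chi)$ and
$$
\operatorname{Var}G_0(0)=\frac m{N^2}\mathsf E\big[w^2(\mathsf I\{e\leqslant-\delta\}-\tau)^2\big]=\frac{\tau(1-\tau)\nu_0^pf_{xz}+o(1)}N=f^2\sigma^2+o(r^2).\qquad■
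$$

We now prove (B.1) by comparing both $\mathsf{CV}-\mathsf{CV}_*$ and $R/2$ with the integrated excess loss
$$
J=\sum_z\int\phi\big(\bar\zeta(x,z)\,|\,x,z\big)M(x)f_{xz}(x,z)\,dx .
$$

**Step 1: the validation average is close to $J$.** By (B.5), outside an event of probability $Cn\exp(-cNT^2)$,
$$
\mathsf{CV}-\mathsf{CV}_*=\frac1{n-m}\sum_{i=m+1}^n\big[\rho(e_i-\bar\zeta(X_i,Z_i))-\rho(e_i)\big]M(X_i).
$$
Given the training sample, the summands on the right are independent, have mean $J$, and are bounded by $Cr\log n$. Since $nr^2\geqslant1/H$, Hoeffding's inequality yields, for every $\eta>0$,
$$
\mathsf P\big(|\mathsf{CV}-\mathsf{CV}_*-J|>\eta r^2\big)\leqslant Cn\exp(-cNT^2)+2\exp\Big(-\frac{c\eta^2}{H\log^2n}\Big).\tag{B.7}
$$

**Step 2: the mean of $J$.** Take any sequence of grid points. The integral of the left side of (B.6) over $x\in\mathcal D_x(\epsilon)$ tends to zero, by continuity of translation in $L^1$. Every subsequence therefore has a further subsequence along which (B.6) holds for almost every $x$. Both $\mathsf E\phi(\bar\zeta|x,z)$ and $b^2+\sigma^2$ are at most $Cr^2$, so Lemma B.2 and dominated convergence give $\mathsf EJ=R/2+o(r^2)$ along it. As the sequence was arbitrary,
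$$
\max_{\mathcal H_m}r^{-2}\,|\mathsf EJ-R/2|\to0.\tag{B.8}
$$

**Step 3: $J$ is close to its mean.** Suppose first that the integrand of $J$ at $x$ depends only on the training observations with $|X_{i,j}-x_j|\leqslant h_j$ for all $j$. Partition $\mathbb R^p$ into the boxes
$$
\prod_{j=1}^p\big[2h_jl_j,\;2h_j(l_j+1)\big),\qquad l\in\mathbb Z^p.
$$
At most $C/H$ boxes meet $\mathcal D_x(\epsilon)$, and each contributes at most $CHr^2\log^2n$ to $J$ in absolute value. Sort them into $2^p$ classes by the parities of the coordinates of $l$. Boxes in one class use observations from disjoint regions, so their contributions are independent. Hoeffding's inequality within each class gives, for every $\eta>0$,
$$
\mathsf P\big(|J-\mathsf EJ|>\eta r^2\big)\leqslant2^{p+1}\exp\Big(-\frac{c\eta^2}{H\log^4n}\Big).\tag{B.9}
$$

Only the tie-breaking rule can violate the supposition. In general $J^-\leqslant J\leqslant J^+$, where $J^-$ and $J^+$ use, at each $(x,z)$, a minimizer that makes the integrand smallest and largest respectively. These exist because the clipped intercepts of the minimizers form a compact interval. Both choices satisfy the supposition, so (B.8) and (B.9) hold for $J^-$ and $J^+$. This bounds $J-R/2$ from both sides.

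By Assumption 5, both $NT^2\geqslant\min(t_0^2N,\log^2n)$ and $1/(H\log^4n)$ grow faster than $\log n$, uniformly over the grid. Hence (B.7)–(B.9) prove (B.1), and with it (2.3).

**The relative form.** We can write
$$
g(a,d)=B(a_1^2,\dots,a_p^2,d)+\frac{V}{a_1\cdots a_p},
$$
where, under Assumption 6(i), $B$ is a positive semidefinite quadratic form. Also $V>0$, since otherwise $M=0$ almost everywhere and $g\equiv0$.

Suppose that $B(y)=0$ for a nonzero vector $y$ with nonnegative coordinates. Adding $y$ to $((a^0)^2,d^0)$ would leave $B$ unchanged and would not increase the second term, contradicting uniqueness. By compactness, $B(y)\geqslant c\|y\|_1^2$ on the nonnegative orthant. Therefore
$$
g(a,d)\geqslant c\Big(\sum_ja_j^2+\sum_kd_k\Big)^2+\frac{c}{a_1\cdots a_p}.\tag{B.10}
$$
This says that $R\geqslant cr^2$, which proves the last assertion. ■

### B.2 Proof of Theorem 2.2

Put $\widehat a=m^{1/(4+p)}\widehat h_m=n^{1/(4+p)}\widehat h$ and $\widehat d=m^{2/(4+p)}\widehat\lambda_m=n^{2/(4+p)}\widehat\lambda$. By Theorem 2.1, $\mathsf{CV}-\mathsf{CV}_*=\frac12R\,(1+o_P(1))$ uniformly over the grid. Comparing the selected point with the points in Assumption 6(ii) gives
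$$
g(\widehat a,\widehat d)\leqslant g(a^0,d^0)+o_P(1).
$$
The function $g$ is continuous, has compact sublevel sets by (B.10), and has a unique minimizer. Its infimum outside any neighborhood of $(a^0,d^0)$ therefore exceeds $g(a^0,d^0)$. Hence $(\widehat a,\widehat d)\xrightarrow{p}(a^0,d^0)$. ■

### B.3 Proof of (3.1)

Here $H\asymp n^{-1}\log^6n$. With $\eta=n^{-1/4}$, the bounds (B.7) and (B.9) are still smaller than every power of $1/n$. So, in the original model, $\mathsf{CV}-\mathsf{CV}_*\geqslant\mathsf EJ^--n^{-1/4}$ with probability tending to one, where the expectation is taken in the Poisson model. It remains to show that $\mathsf EJ^-\geqslant ch_1^{11/2}$.

Put $\omega=h_1^{9/4}$, and consider $x=(-yh_1,x_2)$ with $y\in(0,1)$ and $x_2\in[-1,0]$ fixed. At this point $\delta=\omega(u_1-y)_+^{9/4}$ exactly, $f$ does not vary with $x$, and $S_h=S$. Thus (B.4) sharpens to
$$
\mathsf EG(\theta)=S\theta-\omega f\int\mathbf K(u)U(u_1-y)_+^{9/4}\,du+o(\|\theta\|+\omega).
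$$
The coordinates of $G(\theta)$ have variance $O(1/N)=o(\omega^2)$. The proof of Lemma B.1, with $\omega$ in place of $\chi$, makes $\widehat\theta/\omega$ tight. The limit argument of Lemma B.2, with $\omega$ in place of $r$, then gives
$$
\zeta/\omega\xrightarrow{p}\int K(u)(u-y)_+^{9/4}\,du .
$$
The limit is positive for small $y$, and $\bar\zeta/\omega$ has the same limit because $\omega=o(T)$. Substituting $x_1=-yh_1$ in $J^-$ and applying Fatou's lemma gives $\liminf\mathsf EJ^-/(h_1\omega^2)>0$. Since $h_1\omega^2=h_1^{11/2}$, this proves (3.1). ■
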